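# The Grothendieck constant of the local max norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foygel, Srebro and Salakhutdinov showed that the unit ball of a local max norm lies within Grothendieck's constant $K_G$ of a convex hull of rank-one matrices. We study how far this factor can be lowered for norms between the trace norm and the max norm. When each weight is capped at $\gamma$ times a base weight, the best factor is $\gamma-\Theta((\gamma-1)^3)$ near the trace norm and $K_G-O(1/\gamma)$ near the max norm. We compute it exactly when the column weights are fixed, and also for families in which both row and column weights vary. In one such family it equals $\sqrt{\pi/2+\theta}$ for all small $\theta$. The same construction gives the exact constant in Grothendieck's inequality on $\ell_\infty\times\ell_q$ for $q$ slightly above $2$. Finally, under the Unique Games Conjecture, approximating these hulls better than the local max norm does is NP-hard.

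## 1 Introduction

Norms used in matrix reconstruction serve as convex substitutes for rank. One way to judge such a norm is to compare its unit ball with the convex hull of the rank-one matrices in that ball. Foygel, Srebro and Salakhutdinov [1] make this comparison for the local max norms,
$$\|X\|_{(\mathcal R,\mathcal C)}=\sup_{r\in\mathcal R,\,c\in\mathcal C}\big\|\mathrm{diag}(r)^{1/2}\,X\,\mathrm{diag}(c)^{1/2}\big\|_{\rm tr},$$
where $\mathcal R$ and $\mathcal C$ are convex sets of probability vectors. Writing $\|u\|_{\mathcal R}^2=\sup_{r\in\mathcal R}\sum_ir_iu_i^2$, their Theorem 2 states that
$$\mathcal H\subseteq\{X:\|X\|_{(\mathcal R,\mathcal C)}\le1\}\subseteq K_G\cdot\mathcal H,\qquad \mathcal H=\mathrm{Conv}\{uv^\top:\|u\|_{\mathcal R}=\|v\|_{\mathcal C}=1\}.\tag{1}$$

In this paper, we construct examples that limit any improvement of (1), together with upper bounds that match them exactly in several cases. We also show that the remaining gap is computational. Full proofs are in the Supplementary Materials.

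**Notation.** We write $\Delta_{[n]}$ for the simplex, $Z$ for a standard normal variable, and $\varphi$ for its density. Functions on $\mathbb R^N$ are treated as random variables under the standard Gaussian measure, with $\langle f,g\rangle=\mathbb E[fg]$. The projection onto Hermite degree $k$ is $P_k$. In one variable, $H_k$ is the orthonormal Hermite polynomial and $\hat f(k)=\langle f,H_k\rangle$.

### 1.1 Trace norm and max norm

The best factor in (1) is $1$ for the trace norm and $K_G$ for the max norm [2]. The value of $K_G$ is unknown; see [3, 4] for recent bounds. For the intermediate norms of [1], we know of no earlier study of the best factor.

### 1.2 Related constants

The closest earlier work concerns bilinear forms on $\ell_p\times\ell_q$ with $p,q\ge2$ and conjugate exponents $p',q'$. Krivine [5] bounds the corresponding constant by $K_G$. Grothendieck's Gaussian example gives the lower bound $1/(\|Z\|_{p'}\|Z\|_{q'})$, and the averaging argument of Marcinkiewicz and Zygmund [6] gives the upper bound $\|Z\|_q/\|Z\|_{p'}$. These agree when $q=2$. Bhattiprolu et al. [7] prove an upper bound within about 15% of the lower one. We know of no earlier exact value with both $p,q>2$.

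We borrow several ideas. The passage from matrices to Hermite multipliers, and from these to hardness, follows Raghavendra and Steurer [8]. The argument for positive semidefinite forms is Rietz's [9]. Heilman [10] perturbs a multiplier and controls its near-maximizers to raise the lower bound on $K_G$. Our main new step is to choose *all* the coefficients of a multiplier so that a prescribed pair of functions is exactly optimal.

## 2 Families of local max norms

A *profile* is a concave nondecreasing function $w$ on $[0,1]$ with $w(0)=0$, $w(1)=1$ and $w(ss')\le w(s)w(s')$. Given positive base weights $\pi\in\Delta_{[n]}$, let
$$\mathcal R_w=\Big\{r\in\Delta_{[n]}:\ \sum_{i\in I}r_i\le w\Big(\sum_{i\in I}\pi_i\Big)\ \ \forall I\subseteq[n]\Big\}.$$
For a random variable $U$, let
$$\|U\|_w^2=\int_0^\infty w\big(\mathbb P(U^2>x)\big)\,dx.\tag{2}$$
If $u\in\mathbb R^n$ is read as a random variable under $\pi$, then $\|u\|_{\mathcal R_w}=\|u\|_w$. Integration over level sets gives one inequality. For the other, sort the $u_i^2$ and use successive increments of $w$ as weights, which is feasible by concavity.

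We define $K(w_1,w_2)$ as the smallest factor that can replace $K_G$ in (1) when the rows have profile $w_1$ and the columns have profile $w_2$. The factor must work for all matrix sizes and all base weights.

### 2.1 Element-wise bounds

The profile $w(s)=\min\{\gamma s,1\}$ gives the set $\{r:r_i\le\gamma\pi_i\ \forall i\}$. We call it a *cap*, and denote it by the number $\gamma$. The trace norm is $\gamma=1$. The max norm is $\gamma=\infty$, meaning $w(s)=\mathbf 1_{s>0}$.

Any positive bounds $r_i\le R_i$ form a cap, with $\gamma=\sum_iR_i$ and $\pi=R/\gamma$. Caps therefore cover all three interpolations in Section 2.4 of [1], including the one used in its experiments. For finite $\gamma$, we have the standard formula [1, 11]
$$\|U\|_{(\gamma)}^2=\min_{\alpha\ge0}\big\{\alpha^2+\gamma\,\mathbb E(U^2-\alpha^2)_+\big\}.\tag{3}$$

### 2.2 Smooth profiles

Every profile is an average of caps. We use two smooth examples, with $0\le\theta<1$:
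$$w^{\rm lin}_\theta(s)=s+\theta s(1-s),\qquad w^{\rm exp}_\theta(s)=s^{1-\theta}.$$
For uniform base weights, the first gives the convex hull of all permutations of an arithmetic progression. The second imposes the exponent bound of [1] on every subset of indices.

## 3 A Gaussian formula for the constant

For a matrix $M$, let
$$\mathrm{OPT}(M)=\max_{X\in\mathcal H}\langle M,X\rangle,\qquad \mathrm{SDP}(M)=\max_{\|X\|_{(\mathcal R,\mathcal C)}\le1}\langle M,X\rangle.$$
By separation, $K(w_1,w_2)$ is the supremum of $\mathrm{SDP}(M)/\mathrm{OPT}(M)$.

A *multiplier* is an operator $A=\sum_{k\ge0}a_kP_k$ with bounded coefficients and $a_1=1$. Let $\|A\|$ be the supremum of $\langle f,Ag\rangle$ over all dimensions and all $f,g$ with $\|f\|_{w_1},\|g\|_{w_2}\le1$.

**Proposition 1.** *For any two profiles, $K(w_1,w_2)=\sup_A1/\|A\|$. The supremum may be restricted to multipliers with all $|a_k|\le1$.*

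The proof also shows that the constant is unchanged if we use only uniform base weights, and only matrices $X$ of max norm at most $1$.

## 4 The best constant

Two Gaussian quantities govern the answer:
$$\kappa(w)=\inf\{\|U\|_w^2:\mathbb E[ZU]=1\},\qquad \nu(w)=\|Z\|_w^2.$$

### 4.1 Interpolating between trace norm and max norm

**Theorem 1.** *For any two profiles,*
$$\sqrt{\kappa(w_1)\kappa(w_2)}\le K(w_1,w_2)\le\sqrt{\kappa(w_1)\nu(w_2)}.\tag{4}$$
*For caps, the following hold.*

*(a) $K(\gamma,1)=\sqrt{\kappa(\gamma)}$. Here $\kappa(\infty)=\pi/2$, and for $1<\gamma<\infty$,*
$$\kappa(\gamma)=\frac{\gamma}{t\sqrt{2/\pi}+\mathbb P(|Z|>t)},\quad\text{where }t>0\text{ solves }\ t=\gamma\,\mathbb E\min\{|Z|,t\}.$$

*(b) As $\gamma\downarrow1$,*
$$\frac{5\pi}{12}-o(1)\le\frac{\gamma-K(\gamma,\gamma)}{(\gamma-1)^3}\le\frac{2\pi}3+o(1).$$

*(c) $K_G/(1+K_G^2/\gamma)\le K(\gamma,\gamma)\le K_G$.*

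*(d) Over $\mathcal R=\mathcal C$ and $M\succeq0$, the supremum of $\mathrm{SDP}(M)/\mathrm{OPT}(M)$ is exactly $\kappa(\gamma)$. This is strictly less than $K(\gamma,\gamma)$ for every $\gamma>1$.*

*Proof sketch.* The lower bound in (4) uses $A=P_1$. For the upper bound, we test any $A$ against a linear function $g$, which sees only $a_1$. Part (c) follows by truncating $f$ and $g$ at the levels given by (3). ∎

Comparison with the weighted trace norm trivially gives $K(\gamma,\gamma)\le\gamma$. By part (b), this bound is correct through second order. For example, (4) gives $1.188\le K(1.2,1.2)\le1.193$.

### 4.2 Exact constants when both sides vary

We now give our main result. For smooth column profiles, the upper bound in (4) remains exact on a whole interval of parameters.

**Theorem 2.** *For every $\gamma\in(1,\infty]$ there is $\theta_0>0$ such that, for $0\le\theta\le\theta_0$ and $w\in\{w_\theta^{\rm lin},w_\theta^{\rm exp}\}$,*
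$$K(\gamma,w)=\sqrt{\kappa(\gamma)\,\nu(w)}.$$
*In particular, in this range,*
$$K(\gamma,w^{\rm lin}_\theta)=\sqrt{\kappa(\gamma)\Big(1+\frac{2\theta}\pi\Big)},\qquad K(\infty,w^{\rm lin}_\theta)=\sqrt{\frac\pi2+\theta}.$$

*Proof sketch.* Let $f_\star$ be the extremal function for $\kappa(\gamma)$, and let $\rho(z)$ be the column weight attaining $\nu(w)$. We choose $A$ so that $Af_\star$ is proportional to $z\rho(z)$. The pair $(f_\star,z)$ then satisfies the first-order conditions for $\|A\|$.

The difficulty is global optimality. Flipping the sign of $f_\star$ on a slab of width $\delta$ around $z=0$ loses only order $\delta^2$ in correlation with $z$, yet the change has squared $L_2$ norm of order $\delta$. We prove that such changes lie mostly in high Hermite degrees, where the coefficients of $A$ are small. ∎

The same proof applies to $\ell_q$ norms.

**Proposition 2.** *There is $q_0>2$ such that the following holds for $2\le q\le q_0$. The smallest $K$ for which*
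$$\sum_{ij}M_{ij}\langle x_i,y_j\rangle\le K\cdot\max_i\|x_i\|_2\cdot\Big(\sum_j\|y_j\|_2^q\Big)^{1/q}\cdot\sup_{\|u\|_\infty,\|v\|_q\le1}u^\top Mv$$
*holds for all real matrices $M$ and all vectors $x_i,y_j$ is $K=\sqrt{\pi/2}\,\|Z\|_q$.*

## 5 Optimization over the convex hull

For caps, $\mathrm{SDP}(M)$ is a semidefinite program [1]. Some other tractable convex set might lie closer to $\mathcal H$. The next result rules this out, assuming Khot's Unique Games Conjecture [12] and $\mathrm P\ne\mathrm{NP}$.

**Theorem 3.** *Assume the Unique Games Conjecture. For any two profiles, it is NP-hard to approximate $\mathrm{OPT}(M)$ within any constant factor smaller than $K(w_1,w_2)$, even for uniform base weights.*

*Proof sketch.* As in [8], we apply a nearly optimal multiplier to functions on the Boolean cube. Our functions can be unbounded, and can concentrate on a few vertices where decoding fails. We show that the norm charges enough for this concentration to cancel its benefit. ∎

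## 6 Summary

The factor $K_G$ in (1) can be lowered for many local max norms, and Theorems 1 and 2 show by how much. For every pair of profiles, the best factor is also the threshold of tractable approximation under the Unique Games Conjecture. We have not found the exact value of $K(\gamma,\gamma)$ for $\gamma>1$, or decided whether it reaches $K_G$ at a finite $\gamma$. We also do not determine the largest possible $\theta_0$ or $q_0$.

# Supplementary Materials

## A Proof of Proposition 1

The following properties are familiar from the theory of Lorentz spaces.

**Lemma 1.** *Let $w$ be a profile.*

*(a) $\|U\|_2\le\|U\|_w\le\|U\|_\infty$, and $\|\mathbb E[U\mid W]\|_w\le\|U\|_w$.*

*(b) If $\|U\mid W\|_w$ denotes the norm computed from the conditional law, then $\mathbb E\|U\mid W\|_w^2\le\|U\|_w^2$.*

*(c) If $U,V$ are independent and $U$ takes finitely many values, then $\|UV\|_w\le\|U\|_w\|V\|_w$.*

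*Proof.* The first claim follows from $s\le w(s)\le1$. Since $w$ is concave, it is an average of caps with $\gamma\in[1,\infty]$. By (3), the squared norm is therefore sublinear in $U^2$ and does not increase under conditional expectation. Part (b) is Jensen's inequality in (2).

For (c), write $U^2=\sum_l\lambda_l\mathbf 1_{E_l}$ with $\lambda_l\ge0$ and nested events $E_l$. Then $\|U\|_w^2=\sum_l\lambda_lw(\mathbb P(E_l))$. By sublinearity and submultiplicativity,
$$\|UV\|_w^2\le\sum_l\lambda_l\int_0^\infty w\big(\mathbb P(E_l)\,\mathbb P(V^2>x)\big)\,dx\le\|U\|_w^2\|V\|_w^2.\qquad∎$$

**From a matrix to a multiplier.** Fix $M\ne0$. Theorem 1 of [1] states that
$$\|X\|_{(\mathcal R,\mathcal C)}=\frac12\inf_{BD^\top=X}\Big(\sup_{r\in\mathcal R}\sum_ir_i\|B_{(i)}\|_2^2+\sup_{c\in\mathcal C}\sum_jc_j\|D_{(j)}\|_2^2\Big),$$
where $B_{(i)}$ and $D_{(j)}$ denote rows. After balancing the two factors, we get
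$$\mathrm{SDP}(M)=\max\sum_{ij}M_{ij}\alpha_i\beta_j\langle x_i,y_j\rangle,$$
over unit vectors $x_i,y_j$ and lengths with $\|\alpha\|_{w_1},\|\beta\|_{w_2}\le1$. Take a maximizer and set
$$a_k=\frac1{\mathrm{SDP}(M)}\sum_{ij}M_{ij}\alpha_i\beta_j\langle x_i,y_j\rangle^k.\tag{5}$$
Then $a_1=1$. Also $|a_k|\le1$, because $\pm x_i^{\otimes k}$ and $y_j^{\otimes k}$ are feasible.

Given $f,g$ on $\mathbb R^N$, draw a standard Gaussian matrix $G$ with $N$ rows. Put $u_i=\alpha_if(Gx_i)$ and $v_j=\beta_jg(Gy_j)$. The Hermite expansion gives
$$\mathbb E[u^\top Mv]=\mathrm{SDP}(M)\,\langle f,Ag\rangle.$$
If $I\sim\pi$ is independent of $G$, then $Gx_I$ is standard Gaussian and independent of $I$. Lemma 1(b) and (c) give
$$\mathbb E\|u\|_{w_1}^2\le\|\alpha_If(Gx_I)\|_{w_1}^2\le\|f\|_{w_1}^2,$$
and similarly for $v$. By Cauchy–Schwarz, $\|A\|\le\mathrm{OPT}(M)/\mathrm{SDP}(M)$.

**From a multiplier to a matrix.** Partition $\mathbb R^N$ into cells $E_1,\dots,E_n$ of equal measure, using a product grid of dyadic quantiles. Take uniform base weights and $M_{ij}=\langle\mathbf 1_{E_i},A\mathbf 1_{E_j}\rangle$. Reading vectors as step functions gives $\mathrm{OPT}(M)\le\|A\|$.

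Let $x_i$ be the average of $z/\|z\|_2$ over $E_i$. The matrix $X_{ij}=\langle x_i,x_j\rangle$ has max norm at most $1$, so it is feasible. If $N$ is large and the grid is then made fine, the step function with values $x_i$ is arbitrarily close to $z/\sqrt N$ in $L_2$. Since $A$ is bounded on $L_2$ and fixes linear functions, $\langle M,X\rangle$ is arbitrarily close to $1$. Hence $K(w_1,w_2)\ge1/\|A\|$. ∎

## B The extremal function for a cap

Fix $\gamma\in(1,\infty]$. Here and in Section D, $C$ denotes constants depending only on $\gamma$. The ratio $t/\mathbb E\min\{|Z|,t\}$ increases continuously from $1$ to $\infty$, so it equals $\gamma$ at a unique $t\in(0,\infty]$. Define
$$c=\frac1{\mathbb E\min\{|Z|,t\}},\qquad\sigma(z)=c\min\{|z|,t\},\qquad f_\star(z)=\mathrm{sign}(z)\max\{1,|z|/t\}.$$
Then $\mathbb E\sigma=1$, $0\le\sigma\le\gamma$ and $\sigma f_\star=cz$. Gaussian integration by parts gives
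$$b:=\mathbb E[Zf_\star]=\sqrt{2/\pi}+\mathbb P(|Z|>t)/t.$$

**Lemma 2.** *We have $\|f_\star\|_{(\gamma)}^2=\mathbb E[\sigma f_\star^2]=cb$ and $\kappa(\gamma)=c/b$. For odd $k$, $|\hat f_\star(k)|\ge k^{-3/4}/C$.*

*Proof.* For every $U$, we have $\mathbb E[\sigma U^2]\le\|U\|_{(\gamma)}^2$. Equality holds for $f_\star$: take $\alpha=1$ in (3), and note that $\sigma=\gamma$ wherever $|f_\star|>1$. For $\gamma=\infty$, both statements are immediate. Cauchy–Schwarz now gives
$$c\,\mathbb E[ZU]=\mathbb E[\sigma f_\star U]\le\sqrt{cb}\,\|U\|_{(\gamma)},$$
with equality at $U=f_\star$. Thus $\kappa(\gamma)=c/b$.

Let $k=2j+1\ge3$. Integration by parts and Fourier inversion give
$$\sqrt{k!}\,\hat f_\star(k)=2\varphi^{(2j)}(0)-\frac1t\int_{-t}^t\varphi^{(2j)}=\frac{(-1)^j}{\pi}\int_{\mathbb R}\xi^{2j}e^{-\xi^2/2}\Big(1-\frac{\sin t\xi}{t\xi}\Big)d\xi.$$
For $t=\infty$ the last factor is $1$, and
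$$\widehat{\mathrm{sign}}(k)^2=\frac2{\pi k}\binom{2j}j4^{-j}\asymp k^{-3/2}.$$
For finite $t$, the ratio $\hat f_\star(k)/\widehat{\mathrm{sign}}(k)$ is the mean of $1-\sin(t\xi)/(t\xi)$ under the density proportional to $\xi^{2j}e^{-\xi^2/2}$. This mean is positive and tends to $1$ as $j\to\infty$. ∎

The next lemma is the stability estimate behind Theorem 2. We write points of $\mathbb R^N$ as $(z,y)$ with $z\in\mathbb R$. Mehler's formula states that $\sum_is^iH_i(z)^2=(1-s^2)^{-1/2}e^{sz^2/(1+s)}$. Taking $s=k/(k+1)$ gives
$$\sum_{i\le k}H_i(z)^2\le C\sqrt k\qquad(|z|\le1,\ k\ge1).\tag{6}$$

**Lemma 3.** *Suppose $\|f\|_{(\gamma)}\le\|f_\star\|_{(\gamma)}$. Put $h=f-f_\star(z)$ and $\delta=-\mathbb E[zh]$. Then $\delta\ge0$, and for all $k\ge1$,*
$$\sum_{i\le k}\|P_ih\|_2^2\le C\sqrt k\,\delta.$$

*Proof.* Lemma 2 gives $\delta\ge0$. We first find a decomposition $h=r+d$ with
$$\|r\|_2^2\le C\delta,\qquad\mathbb E|zd|\le\delta,\qquad|d|\le2|f_\star|+2|r|.\tag{7}$$
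For $\gamma=\infty$ we have $|f|\le1$, and $r=0$ works.

For finite $\gamma$, let $\alpha$ attain the minimum in (3) for $f$. Set
$$f^\sharp=\mathrm{sign}(z)\max\{|f|,\alpha\},\qquad r=f^\sharp-f_\star,\qquad d=f-f^\sharp.$$
Then $zd\le0$ and $|d|\le2|f^\sharp|$, which gives the last part of (7). Next,
$$\mathbb E[\sigma(f^\sharp)^2]+\mathbb E\big[(\gamma-\sigma)((f^\sharp)^2-\alpha^2)\big]=\|f\|_{(\gamma)}^2\le\mathbb E[\sigma f_\star^2].$$
Expand $f^\sharp=f_\star+r$ in the first term, and use $\sigma f_\star=cz$ and $\mathbb E[zr]=\mathbb E|zd|-\delta$. We obtain
$$\mathbb E[\sigma r^2]+\mathbb E\big[(\gamma-\sigma)((f^\sharp)^2-\alpha^2)\big]+2c\,\mathbb E|zd|\le2c\delta.\tag{8}$$
All three terms are nonnegative, so $\mathbb E|zd|\le\delta$.

It remains to bound $r$. Outside the slab $S=\{|z|\le t/2\}$ we have $\sigma\ge\gamma/2$, and the first term of (8) suffices. On $S$ we have $\gamma-\sigma\ge\gamma/2$ and
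$$\mathrm{sign}(z)\,r=(|f^\sharp|-\alpha)+(\alpha-1).$$
The second term of (8) gives $\mathbb E[(|f^\sharp|-\alpha)^2\mathbf 1_S]\le C\delta$. The first term then gives $(\alpha-1)^2\,\mathbb E[\sigma\mathbf 1_S]\le C\delta$. This proves (7).

Clip $d$ to $[-2|f_\star|,2|f_\star|]$ to get $d_0$, and put $h_0=d_0\mathbf 1_{|z|\le1}$. We have $|d-d_0|\le2|r|$. For $|z|>1$, we also have $d_0^2\le2|f_\star d|\le C|zd|$. Therefore $\|h-h_0\|_2^2\le C\delta$, and it suffices to prove the bound for $h_0$.

Since $|h_0|\le C$, for each $y$ and each $s>0$,
$$\mathbb E_z|h_0|\le Cs+s^{-1}\,\mathbb E_z|zh_0|.$$
Optimizing $s$ gives $(\mathbb E_z|h_0|)^2\le C\,\mathbb E_z|zh_0|$. By (6) and Minkowski's inequality,
$$\sum_{i\le k}\big(\mathbb E_z[h_0H_i]\big)^2\le C\sqrt k\,(\mathbb E_z|h_0|)^2\le C\sqrt k\,\mathbb E_z|zh_0|.$$
Now average over $y$. The projection of $h_0$ onto functions of degree at most $k$ in $z$ has squared norm at most $C\sqrt k\,\delta$. This subspace contains all polynomials of total degree at most $k$. ∎

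## C Proof of Theorem 1

**General bounds.** Taking $Z$ in the direction of $P_1f$ shows that $\|P_1f\|_2\le\|f\|_w/\sqrt{\kappa(w)}$. Proposition 1 with $A=P_1$ gives the lower bound in (4).

By Lemma 1(a), the infimum defining $\kappa$ can be taken over functions $f(Z)$. For such $f$ with $\mathbb E[Zf]=1$, every multiplier satisfies $\langle f,Az\rangle=1$. This gives the upper bound.

**Part (a).** Use (4), Lemma 2, $c=\gamma/t$ and $\kappa(1)=\nu(1)=1$.

**Part (b).** Put $\epsilon=1-1/\gamma$. Then $\epsilon=\mathbb E(1-|Z|/t)_+=t/\sqrt{2\pi}+O(t^3)$. The denominator in (a) is $1+t^3/(3\sqrt{2\pi})+O(t^5)$.

Also $\nu(\gamma)=\gamma\,\mathbb E[Z^2\mathbf 1_{|Z|>s}]$, where $\mathbb P(|Z|\le s)=\epsilon$, so that $s=\sqrt{\pi/2}\,\epsilon+O(\epsilon^3)$. Hence
$$\frac{\kappa(\gamma)}\gamma=1-\frac{2\pi}3\epsilon^3+O(\epsilon^5),\qquad\frac{\nu(\gamma)}\gamma=1-\frac\pi6\epsilon^3+O(\epsilon^5).$$
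Substituting into (4) proves (b).

**Part (c).** The upper bound is (1). Fix $1\le K'<K_G=K(\infty,\infty)$. Proposition 1 gives a multiplier with $|a_k|\le1$ and $\langle f,Ag\rangle\le\|f\|_\infty\|g\|_\infty/K'$.

If $\|f\|_{(\gamma)}\le1$, clipping at the minimizer in (3) gives $f=f_0+f_1$ with $|f_0|\le\alpha$ and $\alpha^2+\gamma\|f_1\|_2^2\le1$. Decompose $g$ in the same way, at level $\beta$. Bounding each of the four terms, we get
$$K'\langle f,Ag\rangle\le(\alpha+K'\|f_1\|_2)(\beta+K'\|g_1\|_2)\le1+K'^2/\gamma.$$
Apply Proposition 1 and let $K'\to K_G$.

**Part (d).** For $M\succeq0$ and $\mathcal R=\mathcal C$, Cauchy–Schwarz lets us take $\alpha=\beta$ and $x_i=y_i$ in (5). Then all $a_k\ge0$, so $\langle f_\star,Af_\star\rangle\ge b^2$ and $\|A\|\ge1/\kappa(\gamma)$. Conversely, the matrices built from $P_1$ in Section A are positive semidefinite. The supremum is therefore $\kappa(\gamma)$.

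For strictness, consider $f,g$ of norm at most $\|f_\star\|_{(\gamma)}$, so that $\langle f,P_1g\rangle\le b^2$. If $\langle f,P_1g\rangle\ge b^2-\epsilon$, then $P_1f$ and $P_1g$ have lengths close to $b$ and nearly equal directions. By Lemma 3, for a small enough fixed $\epsilon$ this forces
$$\langle f,P_3g\rangle\ge\hat f_\star(3)^2/2>0.$$
For all other pairs, we use $|\langle f,P_3g\rangle|\le cb$. It follows that $\|P_1-\lambda P_3\|<1/\kappa(\gamma)$ for small $\lambda>0$. ∎

## D Proof of Theorem 2 and Proposition 2

We treat three column norms $\|\cdot\|_\theta$ together: the two smooth profiles, and $L_q$ with $q=2+\theta$. Assume $\theta\le1/8$ and write $\nu=\|Z\|_\theta^2$.

Lemma 1 also holds for $L_q$, and base weights can be absorbed into $M$. Thus Section A and the upper bound in (4) apply to the constant in Proposition 2, with $\gamma=\infty$. In all three cases, it suffices to find a multiplier with $\|A\|\le1/\sqrt{\kappa(\gamma)\nu}$.

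**Lemma 4.** *In each case there is an even function $\rho\ge0$ with the following properties.*

*(i) $\mathbb E[\rho(z)g^2]\le\|g\|_\theta^2$ for all $g$ on $\mathbb R^N$, with equality for $g=z$.*

*(ii) $1/\rho\le C(1+|z|^{-1/2})$. As $\theta\to0$, both $\nu$ and $\mathbb E[z^2/\rho]$ tend to $1$.*

*(iii) The function $\psi=z\rho$ satisfies $|\hat\psi(k)|\le C\theta k^{-5/4}$ for $k\ge3$.*

The lemma is proved below. Define
$$a_k=\frac b\nu\cdot\frac{\hat\psi(k)}{\hat f_\star(k)}\quad(k\text{ odd}),\qquad a_k=0\quad(k\text{ even}).$$
Since $\hat\psi(1)=\nu$ and $\hat f_\star(1)=b$, we have $a_1=1$. By construction and by Lemmas 2 and 4,
$$Af_\star=\frac b\nu\,z\rho,\qquad|a_k|\le C\theta k^{-1/2}\quad(k\ge3).\tag{9}$$

Take any $f$ with $\|f\|_{(\gamma)}\le\|f_\star\|_{(\gamma)}$. Rotate coordinates so that $P_1f=(b-\delta)z$ with $0\le\delta\le b$, and put $h=f-f_\star(z)$. Then $Ah=-\delta z+\sum_{k\ge3}a_kP_kh$, and (9) gives
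$$\mathbb E\frac{(Af)^2}\rho=\frac{b^2}\nu-\frac{2b\delta}\nu+\mathbb E\frac{(Ah)^2}\rho.\tag{10}$$
We will show that the last term is at most $2b\delta/\nu$.

Let $Q$ be a polynomial of degree at most $k$. By (6), $\mathbb E_yQ(z,y)^2\le C\sqrt k\,\|Q\|_2^2$ for $|z|\le1$. Splitting the expectation at $|z|=k^{-1/2}$ and using (ii), we get
$$\mathbb E[Q^2/\rho]\le Ck^{1/4}\|Q\|_2^2.$$
For $k=2,4,8,\dots$, let $Q_k=\sum_{k<i\le2k}a_iP_ih$. By (9) and Lemma 3, $\|Q_k\|_2\le C\theta k^{-1/4}\sqrt\delta$. Hence
$$\|Q_k/\sqrt\rho\|_2\le C\theta k^{-1/8}\sqrt\delta.$$
Summing over these $k$ and using $\delta\le b$,
$$\|Ah/\sqrt\rho\|_2\le\sqrt\delta\,\Big(\sqrt b\,\|z/\sqrt\rho\|_2+C\theta\Big).$$
As $\theta\to0$, the bracket tends to $\sqrt b$, while $\sqrt{2b/\nu}$ tends to $\sqrt{2b}$. So there is $\theta_0>0$, independent of $f$ and $N$, such that (10) is at most $b^2/\nu$ whenever $\theta\le\theta_0$.

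By Cauchy–Schwarz and (i), $\langle Af,g\rangle\le b\|g\|_\theta/\sqrt\nu$. Dividing by $\|f_\star\|_{(\gamma)}=\sqrt{cb}$ gives $\|A\|\le1/\sqrt{\kappa(\gamma)\nu}$, as required.

Finally, for $w^{\rm lin}_\theta$, formula (2) with independent standard normals $Z_1,Z_2$ gives
$$\nu=1-\theta+\theta\,\mathbb E\max\{Z_1^2,Z_2^2\}=1+\frac\theta2\,\mathbb E|Z_1^2-Z_2^2|=1+\frac{2\theta}\pi.\qquad∎$$

### D.1 Proof of Lemma 4

**Smooth profiles.** Let $S(z)=\mathbb P(|Z|>|z|)$ and $\rho=w'(S)$. Explicitly, $\rho=1+\theta(1-2S)$ or $\rho=(1-\theta)S^{-\theta}$.

Since $S(Z)$ is uniform and $w'$ is nonincreasing, $\mathbb E[\rho\mathbf 1_E]\le w(\mathbb P(E))$ for every event $E$. Equality holds for $E=\{z^2>x\}$. Integrating over level sets proves (i). Part (ii) follows from $\rho\ge1-\theta$ and dominated convergence.

On $z>0$, the function $\lambda=-S'/S$ satisfies $0\le\lambda\le1+z$ and $\lambda'=\lambda(\lambda-z)$. In both cases, the first three derivatives of $\rho$ are therefore bounded by $\theta S^{-1/8}$ times a fixed polynomial. It follows that $\psi$ is $C^1$ and
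$$\psi''=2\rho'(0+)\,\mathrm{sign}+\chi,$$
where $\chi$ is absolutely continuous and $|\rho'(0+)|+\|\chi'\|_2\le C\theta$. Integration by parts gives
$$|\hat\psi(k)|=\frac{|\widehat{\psi''}(k-2)|}{\sqrt{k(k-1)}}\le\frac{C\theta}{k}\big(k^{-3/4}+k^{-1/2}\big),$$
which proves (iii).

**The norm $L_q$.** Take $\rho=|z|^\theta/\|Z\|_q^\theta$. Part (i) is Hölder's inequality, and (ii) is immediate. For (iii), the classical formula for the Hermite coefficients of a power gives
$$\hat\psi(2j+1)=\frac{\nu}{\sqrt{(2j+1)!}}\prod_{i=0}^{j-1}(\theta-2i).$$
For $j\ge1$, the product has absolute value at most $\theta\,2^{j-1}(j-1)!$. Stirling's formula gives $|\hat\psi(2j+1)|\le C\theta j^{-5/4}$. ∎

## E Proof of Theorem 3

A unique game is a bipartite multigraph with a permutation $\omega_e$ of $[N]$ on each edge $e=(p,q)$. A labeling $\ell$ satisfies $e$ if $\ell(p)=\omega_e(\ell(q))$. The value of the game is the largest fraction of edges that one labeling satisfies. The conjecture says that for every $\eta>0$ there is $N$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

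We use the invariance principle [13, Theorem 2.1]. Let $Q$ be a multilinear polynomial of degree at most $d$ and variance $1$. The influence of a variable is the sum of the squared coefficients of the monomials containing it. If all influences are at most $\tau$, then the distribution functions of $Q$ at uniform signs and at Gaussians differ by $O(d\tau^{1/(8d)})$.

In both spaces, hypercontractivity gives $\|Q\|_4\le3^{d/2}\|Q\|_2$. Consequently, for fixed $d$ and $L$, the quadratic Wasserstein distance between the two laws tends to $0$ with $\tau$, uniformly over $\|Q\|_2^2\le L$. (When the variance is small, both laws are close to the same constant.)

**Construction.** Fix $K'<K(w_1,w_2)$ and $\epsilon>0$. By Proposition 1, choose $A$ with $|a_k|\le1$ and $\|A\|\le1/K'$. On $\{\pm1\}^N$, let $A$ multiply Fourier degree $k$ by $a_k$, and let $T$ multiply it by $(1-\epsilon)^k$.

Index rows and columns by pairs $(q,x)$, with $q$ a right vertex and $x\in\{\pm1\}^N$. The base weights come from a uniform edge and a uniform $x$. For a vector $F=(F_q(x))$, put
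$$f_p(x)=\mathbb E[F_q(x\circ\omega_e)\mid p],$$
and define $g_p$ from a vector $G$ in the same way. The matrix $M$ is given by
$$F^\top MG=\mathbb E_p\langle Tf_p,ATg_p\rangle.$$
It has polynomial size, and rounding $a_0,\dots,a_N$ to rationals changes $\mathrm{OPT}(M)$ arbitrarily little. Splitting each row and column into $\deg(q)$ equal parts makes the base weights uniform. By Lemma 1(a), this leaves $\mathrm{OPT}(M)$ unchanged.

**Value at least $1-\eta$.** Take $F_q(x)=G_q(x)=x_{\ell(q)}$ for an optimal labeling. These vectors have norm $1$. Each $f_p$ is linear, and its coefficient of $x_{\ell(p)}$ has mean at least $1-\eta$ over $p$. Hence
$$\mathrm{OPT}(M)\ge(1-\epsilon)^2(1-\eta)^2.$$

**Value at most $\eta$.** We choose a large $L$, then $d$, then $\tau$, and finally $\eta$. Suppose $\|F\|_{w_1},\|G\|_{w_2}\le1$. Let $\mathrm{Inf}_i$ denote influence in the part of degree at most $d$.

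Call $p$ *heavy* if $\mathbb E[\|F_q\|_2^2\mid p]>L$, or if the same holds for $G$. Let $B$ be the event that $p$ is heavy or that $f_p$ or $g_p$ has some $\mathrm{Inf}_i>\tau$. Heavy vertices have probability at most $2/L$.

To bound the rest of $B$, give each $q$ the label $j$ with probability at least $\mathrm{Inf}_j(F_q)/(d\|F_q\|_2^2)$. These numbers sum to at most $1$. If $p$ is not heavy and $\mathrm{Inf}_i(f_p)>\tau$, give it the label $i$. The triangle inequality and Cauchy–Schwarz give
$$\tau\le\Big(\mathbb E\Big[\sqrt{\mathrm{Inf}_{\omega_e^{-1}(i)}(F_q)}\ \Big|\ p\Big]\Big)^2\le Ld\cdot\mathbb P(e\text{ is satisfied}\mid p).$$
Repeating this for $G$, we get $\mathbb P(B)\le2/L+2\eta Ld/\tau$, which is at most $3/L$ for small $\eta$.

Now take $p\notin B$. Choose $d$ with $(1-\epsilon)^d\sqrt L\le\epsilon/3$, and then $\tau$ small. By the invariance principle, the laws of $Tf_p$ at signs and at Gaussians are within Wasserstein distance $\epsilon$. The quantile coupling, with one extra Gaussian coordinate to break ties, gives a function on $\mathbb R^{N+1}$ that has the first law and is within $\epsilon$ in $L_2$ of the Gaussian polynomial. Its norm is at most $\|f_p\|_{w_1}$, by Lemma 1(a). Doing the same for $g_p$, we obtain
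$$\langle Tf_p,ATg_p\rangle\le\|f_p\|_{w_1}\|g_p\|_{w_2}/K'+\epsilon(\|f_p\|_2+\|g_p\|_2).$$
For $p\in B$, we use the bound $\|f_p\|_2\|g_p\|_2$.

The random variables $U=f_p(x)$ and $V=g_p(x)$ have norm at most $1$, by Lemma 1(a). Averaging over $p$ and using Lemma 1(b),
$$F^\top MG\le\frac1{K'}\|U\mathbf 1_{B^c}\|_{w_1}\|V\mathbf 1_{B^c}\|_{w_2}+\|U\mathbf 1_B\|_2\|V\mathbf 1_B\|_2+2\epsilon.\tag{11}$$

Let $\gamma_i=\lim_{s\downarrow0}w_i(s)/s$. By (2) and concavity, $\|U\mathbf 1_B\|_2^2\le s/w_1(s)$ for $s=3/L$, and similarly for $V$. If either $\gamma_i$ is infinite, the middle term of (11) is therefore at most $\epsilon$ for large $L$.

Otherwise, (4) and $\kappa(w_i)\le\nu(w_i)\le\gamma_i$ give $K'<\sqrt{\gamma_1\gamma_2}$. Choose $\lambda_i<\gamma_i$ with $\sqrt{\lambda_1\lambda_2}\ge K'$. Choose $s_0>0$ so that $w_i$ has slope at least $\lambda_i$ on $[0,s_0]$. For $x\ge1/s_0$, Markov's inequality gives $\mathbb P(U^2>x)\le s_0$, and so
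$$w_1(\mathbb P(U^2>x))\ge w_1(\mathbb P(U^2>x,\,B^c))+\lambda_1\mathbb P(U^2>x,\,B).$$
For smaller $x$, this holds up to an error of $\lambda_1\mathbb P(B)$. Integrating,
$$\|U\mathbf 1_{B^c}\|_{w_1}^2+\lambda_1\|U\mathbf 1_B\|_2^2\le1+\frac{3\lambda_1}{Ls_0},$$
and similarly for $V$. By Cauchy–Schwarz, the first two terms of (11) sum to at most $1/K'+O(1/L)$.

In both cases, $\mathrm{OPT}(M)\le1/K'+3\epsilon$ for large $L$. Since $\epsilon$ and $\eta$ can be arbitrarily small and $K'$ arbitrarily close to $K(w_1,w_2)$, the theorem follows. ∎
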